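# Identifiability of the coupling strength in indefinite mean-field social optimization with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the optimal gains of a linear-quadratic mean-field (MF) population reveal how strongly its agents are coupled. Each agent has $n$ states and $m\le n$ inputs, and tracks a scalar multiple of the population average. The dynamics are known and the cost weights may be indefinite. Suppose first that the control weight is known. Without noise, gains with a nonzero MF part determine the coupling strength in every dimension. With multiplicative noise there is a sharp threshold: for almost every system and cost, the coupling strength and the state weight are both unique if $n\le 4m-2$, and neither is unique if $n\ge 4m-1$. For an unknown control weight, we prove generic uniqueness up to scale when $m<n\le 3m-1$. For almost every system with $n\ge 4m$, any nonzero coupling strength and any control weight can be prescribed, and a suitable state weight reproduces any expert. Finally, for almost every system, the equivalent weights sought in inverse reinforcement learning (RL) exist for every expert and every control weight if and only if $2n\ge 5m-1$.

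**Key words:** Inverse reinforcement learning; Mean-field control; Identifiability; Multiplicative noise; Indefinite weights.

## 1 Introduction

MF social control describes a large population that minimizes the sum of its members' costs. In the linear-quadratic (LQ) model of Huang et al. (2012), an agent pays for its control effort and for its distance from a linear function of the population average. Wang & Zhang (2021) extended the model to multiplicative noise and indefinite weights. The coupling coefficient separates agents that follow the crowd from agents that ignore or avoid it, so it is a natural target for an observer.

Recovering a cost from an optimal feedback is the inverse problem of Kalman (1964). Jameson & Kreindler (1973) characterized the optimal feedbacks of deterministic multi-input systems. A basic source of non-uniqueness is that the differential of a potential can be added to the running cost. This device appears in Willems (1971), as reward shaping in Ng et al. (1999), and as equivalent cost functionals for stochastic LQ control in Yu (2013). With control-dependent noise, even an indefinite control weight can be meaningful (Chen et al., 1998).

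Several recent works treat inverse problems with multiplicative noise. Sun & Jia (2025) developed inverse RL for one agent, and Du et al. (2026) added Poisson jumps. Günther et al. (2026) represented the costs consistent with a stochastic Nash equilibrium by the kernel of a data-dependent matrix. For populations, Lambrecht & Laurière (2026) studied identifiability in finite-horizon MF games with additive noise and an invertible input matrix. The closest work is Cao et al. (2026), who formulated inverse RL for indefinite MF social optimization. Their learner chooses an arbitrary control weight and searches for two symmetric weights that reproduce the expert's gains.

The results for multiplicative noise describe the consistent costs by matrix equations, without determining the generic rank of those equations. Two questions therefore remain. Does the coupling strength survive the non-uniqueness? And can the control weight really be chosen at will? To our knowledge, neither has been answered.

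In this paper, we show that both answers are governed by the dimensions. The deviation of an agent from the mean is driven by noise, whereas the limiting mean is not. The two components of the cost can therefore be shaped in different ways, and the difference can imitate a change of coupling. Counting equations is not sufficient to decide when this happens. For the second question, the naive count predicts a threshold near $(1+\sqrt2)m$, while the true one is $(5m-1)/2$. We obtain the exact ranks by the standard method of specialization. Our test systems are quotients of direct sums of small systems, which reduces all dimensions to a few calculations with matrices of order at most four.

The contributions are as follows.

(1). For scalar coupling and a known control weight, we prove that the coupling strength is generically identifiable exactly when $n\le 4m-2$. In that range, one linear system recovers it together with the state weight. For an unknown control weight, we prove generic uniqueness up to scale when $m<n\le 3m-1$.

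(2). For almost every system with $n\ge 4m$, every stabilizing pair of gains that passes a necessary eigenvalue test is optimal for every control weight and every nonzero coupling strength. The bound $4m$ is sharp for this property. For the same systems, the ambiguity persists in every finite population of at least two agents.

(3). For stabilizable systems with independent inputs, we give a necessary and sufficient condition for the problem of Cao et al. (2026) to be solvable for all experts and all control weights. Generically, it holds exactly when $2n\ge 5m-1$.

Section 2 states the problems. Section 3 treats the recovery of the coupling strength, and Section 4 treats prescribed weights. Section 5 gives an exact example, and Section 6 concludes.

**Notation:** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, $\|x\|_Q^2=x^\top Qx$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Throughout, $1\le m\le n$ and $W=\operatorname{diag}(1,\dots,m)$. If $X$ and $XW$ are both symmetric, then $X$ is diagonal. "Almost every" (a.e.) refers to Lebesgue measure.

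## 2 Problem Formulation

### 2.1 The Expert Population and Its Gains

Consider $N$ agents with square-integrable initial states and dynamics

$$dx_i=(Ax_i+Bu_i)\,dt+(Cx_i+Du_i)\,dw_i, \tag{1}$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and the $w_i$ are independent scalar Brownian motions. With $x^{(N)}=\frac1N\sum_i x_i$, the social cost is

$$\begin{aligned}J^{soc}(u)&=\sum_i\mathbb E\int_0^\infty\big(\|x_i-\Gamma x^{(N)}\|_Q^2+\|u_i\|_R^2\big)dt\\
&=\mathbb E\int_0^\infty\Big[\sum_i\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)-N\|x^{(N)}\|_{Q_\Gamma}^2\Big]dt.\end{aligned}\tag{2}$$

Here $Q\in\mathbb S^n$, $R\in\mathbb S^m$ and $Q_\Gamma=Q-(I-\Gamma)^\top Q(I-\Gamma)$. Scalar coupling means $\Gamma=\gamma I$, as in both examples of Cao et al. (2026). In that case

$$Q_\Gamma=\kappa Q,\qquad \kappa=2\gamma-\gamma^2\le 1.$$

Since (2) depends on $\gamma$ only through $\kappa$, we call $\kappa$ the *coupling strength*.

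Define the linear maps

$$\mathcal A(P)=A^\top P+PA,\qquad \mathcal F(P)=B^\top P+D^\top PC,\qquad \Theta(P)=D^\top PD,$$

$$\mathcal L_K(P)=(A-BK)^\top P+P(A-BK)+(C-DK)^\top P(C-DK).$$

A gain $K$ is a (mean-square) *stabilizer* if and only if $\mathcal L_K(X)<0$ for some $X>0$. In that case $A-BK$ is Hurwitz, $\mathcal L_K$ is invertible, and $\mathcal L_K(X)\le0$ implies $X\ge0$ (Ait Rami & Zhou, 2000).

**Definition 1.** Put $\hat K=K+\bar K$. Symmetric weights $(Q,R,Q_\Gamma)$ *generate* the gains $(K,\bar K)$ if $K$ is a stabilizer, $A-B\hat K$ is Hurwitz, and there are $P,S\in\mathbb S^n$ with $\Lambda:=R+\Theta(P)>0$ and

$$\mathcal F(P)=\Lambda K,\qquad \mathcal A(P)+C^\top PC+Q=K^\top\Lambda K,\tag{3}$$

$$B^\top S=\Lambda\bar K,\qquad \mathcal A(S)-Q_\Gamma=\hat K^\top\Lambda\hat K-K^\top\Lambda K.\tag{4}$$

These are the two Riccati equations of Cao et al. (2026), whose second solution is $\Pi=P+S$. The associated policy is $u_i=-Kx_i-\bar K\,\mathbb E x_i$.

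To state the standing assumption of that paper, introduce two quadratic forms in $(x,u)$:

$$\begin{aligned}\mathcal M_1(P)&=2x^\top P(Ax+Bu)+\|Cx+Du\|_P^2+\|x\|_Q^2+\|u\|_R^2,\\
\mathcal M_2(P,\Pi)&=2x^\top \Pi(Ax+Bu)+\|Cx+Du\|_P^2+\|x\|_{Q-Q_\Gamma}^2+\|u\|_R^2.\end{aligned}$$

**Assumption 1.** System (1) has a stabilizer, and $\mathcal M_1(\tilde P)$ and $\mathcal M_2(\tilde P,\tilde\Pi)$ are positive definite for some $\tilde P,\tilde\Pi\in\mathbb S^n$.

Let $\mathcal E$ be the set of tuples $(A,B,C,D,Q,R,\kappa)$ with $\kappa<1$ that satisfy Assumption 1 for $Q_\Gamma=\kappa Q$. "Almost every expert" means a.e. point of $\mathcal E$. A subscript $e$ marks the expert's quantities.

**Lemma 1.**

1. Assumption 1 holds if and only if the weights generate a pair of gains. The matrices $P,S,K,\bar K$ are then unique and analytic in the data.
2. The set $\mathcal E$ is open and connected.
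3. If $(Q,R,0)$ generates $(K,\bar K)$, then $\bar K=0$. The same conclusion holds if $(Q,R,\kappa Q)$ generates $(K,\bar K)$ for two different values of $\kappa$.

**Proof.** (1) We use the following result of Ait Rami & Zhou (2000) and Ait Rami et al. (2001). If (1) is stabilizable and $\mathcal M_1(\tilde P)>0$, then (3) has a solution with $\Lambda>0$, $K$ a stabilizer and $P\ge\tilde P$. It follows that $\mathcal M_2(P,\tilde\Pi)>0$. Remove the cross term of this form by a preliminary feedback and apply the same result without noise. This gives $\Pi$, and hence (4).

Conversely, (3) and (4) state that $\mathcal M_1(P)=\|u+Kx\|_\Lambda^2$ and $\mathcal M_2(P,\Pi)=\|u+\hat Kx\|_\Lambda^2$. Let $\mathcal L_K(X)=-I$ and $(A-B\hat K)^\top Y+Y(A-B\hat K)=-I$. Replacing $\Pi$ by $\Pi-\eta Y$ adds a form that equals $\eta\|x\|^2$ on the null space of $\mathcal M_2$. Thus $\mathcal M_2$ becomes positive definite for small $\eta>0$. Replacing $P$ by $P-\varepsilon X$, with $\varepsilon>0$ sufficiently small relative to $\eta$, does the same for $\mathcal M_1$ and keeps $\mathcal M_2$ positive definite.

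Two stabilizing solutions of (3) satisfy

$$\mathcal L_K(P-P')=-(K-K')^\top\Lambda'(K-K')\le0.$$

Hence $P\ge P'$, and $P=P'$ by symmetry. The same argument applies to (4). The linearizations of the two Riccati equations are the invertible closed-loop Lyapunov operators, so the implicit function theorem gives analyticity.

(2) Assumption 1 is an open condition. For a fixed system and $\kappa<1$, the admissible pairs $(Q,R)$ form a convex set containing $(I,I)$. The stabilizable systems form a connected set: replacing $A$ by $A-tI$, $t\ge0$, preserves stabilizability and eventually leads into the convex set $\{A+A^\top+C^\top C<0\}$.

(3) If $Q_\Gamma=0$, then $(S,\bar K)=(0,0)$ solves (4), and uniqueness applies. In the second case both values of $\kappa$ share $P$ and $\Lambda$. For fixed gains, (4) is affine in $(S,\kappa)$, so an affine combination solves it with $\kappa=0$. $\square$

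### 2.2 Inverse Problems for the Learner

The learner is given the system matrices and the exact gains. Our negative results therefore also apply to model-free learners.

**Problem 1.** For scalar coupling, decide whether $(K_e,\bar K_e)$ determines $\kappa_e$ and $Q_e$.

**Problem 2.** Decide whether the learner can prescribe $R$, or both $R$ and $\gamma$, and still reproduce the gains.

We repeatedly use the following *rank principle*. If a matrix depends analytically on a point of a connected open set, then its rank at a.e. point is at least its rank at any chosen point. Thus finitely many lower bounds on ranks can be checked on separate examples, and they then hold simultaneously a.e.

## 3 Recovery of the Coupling Strength

### 3.1 The Noise-Free Benchmark

**Theorem 1.** Let $C=0$ and $D=0$, and let $(Q_e,R_e,\kappa_eQ_e)$ generate $(K,\bar K)$ with $\bar K\neq0$. If $(Q,R_e,\kappa Q)$ generates the same gains, then $\kappa=\kappa_e$. The possible $Q$ form an affine space of dimension at least $(n-m)(n-m+1)/2$.

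**Proof.** By (3), the matrix $P_o=P-P_e$ satisfies $B^\top P_o=0$ and $Q=Q_e-\mathcal A(P_o)$. Then $S+\kappa P_o$ solves (4) for $Q_\Gamma=\kappa Q_e$. Hence $(Q_e,R_e,\kappa Q_e)$ generates the same gains, and Lemma 1(3) gives $\kappa=\kappa_e$.

Conversely, any symmetric $P_o$ with $B^\top P_o=0$ yields the solution $P=P_e+P_o$, $S=S_e-\kappa_eP_o$, $Q=Q_e-\mathcal A(P_o)$. On such matrices $\mathcal A=\mathcal L_K$, which is injective. $\square$

### 3.2 Linear Equations and Test Systems

For $\kappa\ne0$, put $T=S/\kappa$ and $L=\Lambda/\kappa$, and define

$$\mathcal G(P,T)=\mathcal A(P+T)+C^\top PC.$$

Eliminating $Q$ from (3) and (4) gives equations that are linear in the symmetric unknowns $(P,T,\Lambda,L)$:

$$\mathcal F(P)=\Lambda K,\tag{5a}$$

$$B^\top T=L\bar K,\tag{5b}$$

$$\mathcal G(P,T)=K^\top\Lambda K+\hat K^\top L\hat K-K^\top LK,\tag{5c}$$

$$\Lambda\bar KB=(\Lambda\bar KB)^\top,\tag{5d}$$

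$$\Lambda=R+\Theta(P).\tag{5e}$$

Conversely, suppose that the gains have the stability properties in Definition 1, and that a solution has $\Lambda>0$ and $L=\Lambda/\kappa$. Then $(Q,R,\kappa Q)$ generates the gains for

$$Q=K^\top\Lambda K-\mathcal A(P)-C^\top PC.\tag{6}$$

The next lemma contains the small calculations on which this section rests. Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$. Let $A_0,C_0\in\mathbb R^{4\times4}$ be lower triangular, and let $d,d'\in\mathbb R^4$. For $X,Y\in\mathbb R^{4\times4}$, consider

$$A_0^\top(X+Y)+(X+Y)A_0+C_0^\top XC_0=0,\tag{7}$$

$$e_0^\top X+d^\top XC_0=0,\qquad Xe_0+C_0^\top Xd'=0,\tag{8}$$

$$e_0^\top Y=0,\qquad Ye_0=0.\tag{9}$$

**Lemma 2.** The following hold for a.e. $(A_0,C_0,d,d')$.

1. Equations (7)–(9) and $d^\top Xd'=0$ imply $X=Y=0$.
2. With $d'$ replaced by $d$, the symmetric solutions of (7)–(9) and $d^\top Xd=0$ form a space of dimension at most one.
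3. With $d'$ replaced by $d$, every solution of (7)–(9) supported on $\{0,1,2\}^2$ is zero.
4. With $d'$ replaced by $d$, every symmetric solution of (7), (8) and $Y_{01}=0$ supported on $\{0,1\}^2$ is zero.
5. Every solution of (7) supported on row $1$ is zero.

Statements 3–5 also hold for $d=0$ and a.e. $(A_0,C_0)$.

**Proof.** By the rank principle, one example suffices for each statement.

For statements 1–3, take $A_0e_i=2e_{i+1}$, where $e_4=0$. Take $C_0e_i=e_{\tau(i)}$, where $\tau(i)=i$ for $i\ge1$. Entries with an index above $3$ are read as zero. Multiply entry $(i,j)$ of (7) by $(-1)^i$ and sum over $i+j=k$. The terms containing $X+Y$ telescope, and (9) gives

$$2\big(X_{0,k+1}+(-1)^kX_{k+1,0}\big)+\sum_{\substack{i+j=k\\0\le i,j\le3}}(-1)^iX_{\tau(i)\tau(j)}=0,\qquad 0\le k\le6.\tag{10}$$

If $X=0$, then (7) reads $Y_{i+1,j}=-Y_{i,j+1}$, so $Y=0$ by (9). It is therefore enough to examine $X$.

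(1) Take $\tau(0)=3$, $d=e_1$ and $d'=e_2$. Then

$$X_{0j}=-X_{1\tau(j)},\qquad X_{i0}=-X_{\tau(i)2},\qquad X_{12}=0.$$

The two expressions for $X_{00}$ give $X_{13}=X_{32}=:t$. The cases $k=6,5,3$ of (10) give $X_{33}=0$, $X_{23}=t$ and $X_{21}=0$. The case $k=0$ gives $X_{11}=0$. The case $k=2$ then gives $-4t+2t=0$. Finally, $k=1$ and $k=4$ give $2X_{22}+X_{31}=0$ and $X_{22}=X_{31}$. Thus $X=0$.

(2) Take $\tau(0)=3$ and $d=e_2$. Then $X_{0j}=-X_{2\tau(j)}$ and $X_{22}=0$. The cases $k=6,4,0,2$ give, in turn, $X_{33}=0$, $X_{13}=0$, $X_{12}=0$ and $X_{11}=-2X_{23}$. So $X_{23}$ determines $X$.

(3) Take $\tau(0)=1$ and $d=0$. Then $X$ is supported on $\{1,2\}^2$. The cases $k=0,4,2,3$ give $X_{11}=0$, $X_{22}=0$, $X_{12}+X_{21}=0$ and $X_{12}=X_{21}$.

(4) Take $d=0$, $C_0=I$, $A_0e_0=e_0+e_1$, and $A_0e_i=0$ for $i\ge1$. Then $X_{00}=X_{01}=Y_{01}=0$. Entries $(1,1)$, $(0,1)$ and $(0,0)$ of (7) give $X_{11}=0$, $Y_{11}=0$ and $Y_{00}=0$.

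(5) Take $A_0e_i=e_{i+1}$ and $C_0=I$. Row $0$ of (7) gives $X+Y=0$, and then (7) gives $X=0$. $\square$

We now define a *test system* with $4m$ states and $m$ inputs:

$$A=I_m\otimes A_0,\quad B=I_m\otimes e_0,\quad C=I_m\otimes C_0,\quad D=\operatorname{diag}(d_1,\dots,d_m).\tag{11}$$

Partition $P,T\in\mathbb S^{4m}$ into $4\times4$ blocks. Put $(X,Y)=(P_{pq},T_{pq})$ and $(d,d')=(d_p,d_q)$. Then $\mathcal G(P,T)=0$, $\mathcal F(P)=0$ and $B^\top T=0$ are exactly (7), (8) and (9) for all $p,q$. Also, $\Theta(P)_{pq}=d_p^\top Xd_q$.

Unless stated otherwise, we choose the parameters so that Lemma 2 applies to all $p\ne q$ and to each $d_p$. We also require $A_0+A_0^\top+C_0^\top C_0<0$, so that $K=0$ is a stabilizer. This is possible because the last condition defines a nonempty open set.

Smaller systems are obtained as *quotients*. Let $\mathcal N$ be invariant under $A$ and $C$, and let $\pi$ be a surjection onto $\mathbb R^n$ with kernel $\mathcal N$. Define $A'\pi=\pi A$, $C'\pi=\pi C$, $B'=\pi B$ and $D'=\pi D$. For $P=\pi^\top P'\pi$ and $T=\pi^\top T'\pi$,

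$$\mathcal F(P)=\mathcal F'(P')\pi,\quad \Theta(P)=\Theta'(P'),\quad B^\top T=B'^\top T'\pi,\quad \mathcal G(P,T)=\pi^\top\mathcal G'(P',T')\pi.$$

Thus we may compute on the quotient by using matrices of the original system that annihilate $\mathcal N$. Mean-square stability passes to the quotient.

For $\operatorname{rank}B=m$, define

$$\mathcal T(P,T)=\big(\mathcal F(P),\,\Theta(P),\,B^\top T,\,\mathcal G(P,T)\big).$$

This map takes values in $\mathcal Y=\mathbb R^{m\times n}\times\mathbb S^m\times B^\top\mathbb S^n\times\mathbb S^n$. Here $B^\top\mathbb S^n$ consists of all $H$ with $HB$ symmetric, and has dimension $mn-m(m-1)/2$.

**Lemma 3.** If $n\ge4m$, then $\mathcal T$ is onto $\mathcal Y$ for a.e. system. If $n<4m$, it is never onto.

**Proof.** The dimension of the domain minus that of $\mathcal Y$ equals $\frac12n(n+1-4m)-m$. This is negative for $n<4m$ and equals $m$ for $n=4m$. For (11), Lemma 2(1) and (2) show that the kernel is block diagonal and has dimension at most $m$. Hence $\mathcal T$ is onto when $n=4m$.

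To pass from $n$ to $n+1$, use $\operatorname{diag}(A,0)$ and $\operatorname{diag}(C,1)$, and append zero rows to $B$ and $D$. Let $(p,p_0)$ and $(t,t_0)$ be the new columns of $P$ and $T$. The enlarged map is the direct sum of $\mathcal T$, the map $(p_0,t_0)\mapsto p_0$, and

$$(p,t)\mapsto\big((B+D)^\top p,\ B^\top t,\ A^\top(p+t)+C^\top p\big).$$

The last map is onto when $A=I$, $C=0$ and $\operatorname{rank}[B\ D]=2m$. It is therefore onto for a.e. system, and the induction is complete. $\square$

### 3.3 The Identifiability Threshold

**Theorem 2.** For almost every expert, the following hold.

1. If $n\le4m-2$, then (5), with the expert's gains and $R=R_e$, has exactly one solution. The only pair $(Q,\kappa)$ for which $(Q,R_e,\kappa Q)$ generates these gains is $(Q_e,\kappa_e)$.
2. If $n\ge4m-1$, then for every $\kappa$ near $\kappa_e$ there is $Q(\kappa)$ such that $(Q(\kappa),R_e,\kappa Q(\kappa))$ generates the expert's gains. Moreover, $Q(\kappa)\to Q_e$ as $\kappa\to\kappa_e$, and $Q(\kappa)\ne Q_e$ for $\kappa\ne\kappa_e$.

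**Proof.** Let (H) be the homogeneous system obtained from (5) by using the expert's gains and setting $R=0$. Let (H′) be (H) together with $\kappa_eL=\Lambda$. We claim that, for a.e. expert:

- (H) has only the zero solution when $n\le4m-2$;
- (H′) has only the zero solution when $n=4m-1$.

By Lemma 1 and the rank principle, it suffices to find one such expert for each $(m,n)$.

*Step 1: experts with small gains.* Take a system for which $K=0$ is a stabilizer, and any $T_1\in\mathbb S^n$. Set $R_e=I$, $\kappa_e=\frac12$ and $Q_e=\varepsilon\mathcal A(T_1)$. At $\varepsilon=0$ these weights generate zero gains, so they lie in $\mathcal E$ for small $\varepsilon$. Let $P_1$ be the unique solution of $\mathcal G(P_1,T_1)=0$, and put $H=B^\top T_1$. Differentiating (3) and (4) gives

$$K_e=\varepsilon\mathcal F(P_1)+O(\varepsilon^2),\qquad \bar K_e=\varepsilon\kappa_eH+O(\varepsilon^2).\tag{12}$$

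In particular, $\bar K_e$ is not identically zero on $\mathcal E$. Thus $\bar K_e\ne0$ and $\kappa_e\ne0$ for a.e. expert.

Put $L'=\varepsilon\kappa_eL$ and divide (5d) by $\varepsilon\kappa_e$. As $\varepsilon\to0$, the coefficients of (H) converge to those of

$$\mathcal F(P)=0,\quad B^\top T=L'H,\quad\mathcal G(P,T)=0,\quad \Lambda=\Theta(P),\quad \Lambda HB\in\mathbb S^m.\tag{13}$$

The additional equation in (H′) is $L'=\varepsilon\Lambda$, which tends to $L'=0$. Injectivity is an open condition, so it is enough to treat these limiting systems.

*Step 2: choice of the system.* In (11), let $f_j=(e_j^\top,\dots,e_j^\top)^\top$. For $n=4m-1$, take $\mathcal N=\operatorname{span}\{f_3\}$.

For $n\le4m-2$, start with $\operatorname{span}\{f_2,f_3\}$. Adjoin, one at a time, the copies of $e_3$ in the $m$ blocks, then those of $e_2$, and then those of $e_1$. Each space obtained is invariant under $A$ and $C$, because $A_0$ and $C_0$ are lower triangular. The dimensions take every value from $2$ to $3m$. Let $\mathcal N$ be the space of dimension $4m-n$.

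In both cases $B^\top\mathcal N=0$. Hence $T_1=BWB^\top$ is defined on the quotient, with $H=WB^\top$ and $HB=W$.

*Step 3: the limiting kernel.* Let $(P,T,\Lambda,L')$ solve (13), with $P$ and $T$ annihilating $\mathcal N$. Both $\Lambda W$ and $L'W=B^\top TB$ are symmetric, so $\Lambda$ and $L'$ are diagonal. Lemma 2(1) then shows that $P$ and $T$ are block diagonal.

If a block diagonal matrix annihilates $f_j$, each of its blocks annihilates $e_j$. For $n\le4m-2$, the blocks are therefore supported on $\{0,1\}^2$. Also $(T_{pp})_{01}=0$, because $B^\top T=L'WB^\top$. Lemma 2(4) gives $P=T=0$. For $n=4m-1$ and $L'=0$, Lemma 2(3) gives the same conclusion. In both cases $\Lambda=L'=0$ follows, which proves the claim.

*Step 4: conclusions.* Let $n\le4m-2$. Any pair $(Q,\kappa)$ reproducing the gains has $\kappa\ne0$ by Lemma 1(3), so it yields a solution of (5). That solution is unique by the claim. It determines $Q$ through (6) and $\kappa$ through $\Lambda=\kappa L$.

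Let $n=4m-1$. Substitute $\Lambda=R_e+\Theta(P)$ and $L=\Lambda/\kappa$ into (5a)–(5c). Equation (5d) then follows from (5b). There are $n(n+1)$ unknowns and $2mn+n(n+1)/2=n(n+1)$ equations. By the claim, this square system is nonsingular at $\kappa_e$. For nearby $\kappa$ it has a solution depending continuously on $\kappa$, with $\Lambda>0$.

Let $n\ge4m$. Keep $\Lambda=\Lambda_e$ and put $L=\Lambda_e/\kappa$. Then (5) prescribes $\mathcal T(P,T)$ as an element of $\mathcal Y$ that depends continuously on $\kappa$. Lemma 3 gives a continuous family of solutions through the expert's solution.

In the last two cases, (6) defines $Q(\kappa)$. Lemma 1(3) shows that $Q(\kappa)\neq Q_e$ for $\kappa\ne\kappa_e$. $\square$

**Remark 1.** Noise changes identifiability in both directions. For $m<n\le4m-2$, it generically removes the ambiguity in $Q$ found in Theorem 1. For $n\ge4m-1$, it generically creates an ambiguity in $\kappa$. The latter is not caused by indefiniteness: if $Q_e>0$, then $Q(\kappa)>0$ near $\kappa_e$.

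Theorem 2(2) also rules out identification when $R_e$ is unknown. In the other direction, we have the following result.

**Theorem 3.** Let $m<n\le3m-1$. For almost every expert, if $(Q,R,\kappa Q)$ generates the expert's gains, then $\kappa=\kappa_e$ and $(Q,R)=c(Q_e,R_e)$ for some $c>0$.

**Proof.** The expert gives a nonzero solution of the homogeneous system (5a)–(5d). It suffices to show that this solution spans the kernel, since (5e), (6), $\Lambda=\kappa L$ and $\Lambda>0$ then give the conclusion. By the rank principle, one expert with a one-dimensional kernel is enough.

Use (12) with $\Lambda'=\varepsilon\Lambda$ and $L'=\varepsilon\kappa_eL$. The limiting system is

$$\mathcal F(P)=\Lambda'\mathcal F(P_1),\quad B^\top T=L'H,\quad\mathcal G(P,T)=0,\quad\Lambda'HB\in\mathbb S^m.\tag{14}$$

We construct a case in which $(P_1,T_1,I,I)$ spans its kernel.

Take (11) with $D=0$ and with $(A_0,C_0)$ near $(-I,0)$ satisfying Lemma 2(3)–(5). Write $n=n_1+\dots+n_m$ with $n_1=2$ and $1\le n_p\le3$. Let $\mathcal N$ be spanned by the vectors $e_j$, $j\ge n_p$, in block $p$, for all $p$. Let $b_q$ be column $q$ of $B$, and let $g$ be the copy of $e_1$ in the first block. Put

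$$T_1=BWB^\top+\sum_{q\ge2}(gb_q^\top+b_qg^\top).$$

Then $T_1\mathcal N=0$, $HB=W$, the first row of $H$ is $b_1^\top$, and $(Hg)_q=1$ for $q\ge2$. When $C_0=0$ we have $P_1=-T_1$. Hence we may also assume that $(\mathcal F(P_1)g)_q\neq0$ for $q\ge2$.

In any solution of (14), $\Lambda'$ and $L'$ are diagonal, as before. Subtract a multiple of $(P_1,T_1,I,I)$ so that $\Lambda'_{11}=0$. Lemma 2(4) gives $P_{11}=T_{11}=0$, and hence $L'_{11}=0$. The blocks $P_{1q}$ and $T_{1q}$ are now supported on row $1$, so they vanish by Lemma 2(5).

Thus $Pg=Tg=0$. Multiplying the first two equations of (14) by $g$ gives $\Lambda'=L'=0$. Lemma 2(3) then gives $P=T=0$. $\square$

## 4 Reproduction with Prescribed Weights

### 4.1 Prescribed Coupling and Control Weight

Call $(K,\bar K)$ *compatible* if $K$ is a stabilizer, $A-B\hat K$ is Hurwitz, and $\bar KB$ is diagonalizable over $\mathbb R$. Every generated pair is compatible, because $\bar KB=\Lambda^{-1}B^\top SB$. This is the eigenvalue condition of Jameson & Kreindler (1973), applied to the MF gain.

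We will use one further observation. Suppose that $\bar KB=\varepsilon V^{-1}WV$, where $\varepsilon\ne0$ and $V$ has rows $v_i^\top$. Then every $\Lambda>0$ satisfying (5d) has the form

$$\Lambda=\sum_i\lambda_iv_iv_i^\top,\qquad\lambda_i>0.\tag{15}$$

Indeed, write $\Lambda=V^\top\Lambda_0V$. Condition (5d) says that $\Lambda_0W$ is symmetric, so $\Lambda_0$ is diagonal.

**Theorem 4.** Let $n\ge4m$. For a.e. stabilizable system, the following hold for every $R\in\mathbb S^m$ and every real $\gamma\notin\{0,2\}$.

1. Every compatible pair is generated by $(Q,R,\kappa Q)$ for some $Q\in\mathbb S^n$.
2. For every $N\ge2$ and all weights $(Q_e,R_e,\Gamma_e)$, there is $Q\in\mathbb S^n$ such that the costs (2) with weights $(Q,R,\gamma I)$ and $(Q_e,R_e,\Gamma_e)$ differ by a constant. This holds on all progressively measurable controls with $\mathbb E\int_0^\infty\sum_i(\|x_i\|^2+\|u_i\|^2)dt<\infty$.

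If $n<4m$, statement 1 fails at $R=0$ for every stabilizable system with $\operatorname{rank}B=m$ and every $\gamma\notin\{0,2\}$.

**Proof.** Let $\mathcal T$ be onto.

(1) Write $\bar KB=V^{-1}\Delta V$ with $\Delta$ real and diagonal. Put $\Lambda=V^\top V$ and $L=\Lambda/\kappa$. Then (5d) holds and $L\bar K\in B^\top\mathbb S^n$. The remaining equations of (5) prescribe $\mathcal T(P,T)$ in $\mathcal Y$, so they are solvable. Equation (6) gives $Q$.

(2) Choose $(M,T)$ with

$$\mathcal T(M,T)=(0,\ R_e-R,\ 0,\ Q_e-Q_{\Gamma_e}/\kappa).$$

Since $\kappa\le1<N$, we may define

$$S=(1/\kappa-1/N)^{-1}T,\qquad P=M-S/N,\qquad Q=Q_e-\mathcal A(P)-C^\top MC.$$

Then $B^\top S=0$ and $P+S/\kappa=M+T$. The last component of $\mathcal T(M,T)$ therefore gives $\kappa Q-\mathcal A(S)=Q_{\Gamma_e}$.

Consider the potential $\Phi=\sum_i\|x_i\|_P^2+N\|x^{(N)}\|_S^2$. By Itô's formula, its drift is

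$$\sum_i\Big[x_i^\top\big(\mathcal A(P)+C^\top MC\big)x_i+2u_i^\top\mathcal F(M)x_i+u_i^\top\Theta(M)u_i\Big]+N\|x^{(N)}\|^2_{\mathcal A(S)}.$$

This equals the expert's running cost minus the new running cost. Square integrability gives $\mathbb E\|x_i(t)\|^2\to0$. Integrating, we obtain $J^{soc}(u)=J_e^{soc}(u)+\mathbb E\Phi(0)$.

For sharpness, let $n<4m$. By Lemma 3, a nonzero functional on $\mathcal Y$ annihilates the image of $\mathcal T$. Represent it by matrices $(Y,Z,U,\Xi)$, with $Z$ and $\Xi$ symmetric. Then $(Y,Z,\Xi)\neq0$, because the third component of $\mathcal T$ alone is onto.

If $(Q,0,\kappa Q)$ generates $(K,\bar K)$, applying this functional to (5) gives

$$\langle\Lambda,\Omega(K,\bar K)\rangle=0.\tag{16}$$

Here $\Omega$ is a polynomial with values in $\mathbb S^m$, and

$$\Omega(K,0)=Z+\tfrac12(YK^\top+KY^\top)+K\Xi K^\top.$$

The last polynomial is not identically zero, and the stabilizers form a nonempty open set. Choose a stabilizer $K$ with $\Omega(K,0)\ne0$. Choose a basis $v_1,\dots,v_m$ for which the numbers $v_i^\top\Omega(K,0)v_i$ have the same strict sign. Let $V$ have rows $v_i^\top$, and put

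$$\bar K=\varepsilon V^{-1}WV(B^\top B)^{-1}B^\top.$$

For small $\varepsilon\ne0$, the pair is compatible and the numbers $v_i^\top\Omega(K,\bar K)v_i$ keep their sign. Then (15) contradicts (16). $\square$

**Remark 2.** Statement 2 says that the two costs rank all admissible policies identically from each initial state. Suboptimal demonstrations or comparisons between policies cannot separate them. For example, take $\Gamma_e=0$, $\gamma=1$ and $R=0$. A population of non-interacting agents is then equivalent to one that pays only for the disagreement $\|x_i-x^{(N)}\|_Q^2$. The weight $Q$ may be indefinite, and in statement 2 it may depend on $N$.

### 4.2 Prescribed Control Weight Only

In Problem 1 of Cao et al. (2026), the learner fixes any $R$ and seeks a pair of weights $(Q,Q_\Gamma)$. Their algorithms treat these as independent symmetric matrices, and we do the same here. Call a system *flexible* if, for every expert $(Q_e,R_e,\Gamma_e)$ satisfying Assumption 1 and every $R\in\mathbb S^m$, some triple $(Q,R,Q_\Gamma)$ generates the expert's gains.

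**Lemma 4.** For a.e. $(B,C,D)$, the following hold.

1. $\mathcal F:\mathbb S^n\to\mathbb R^{m\times n}$ is injective if $n\le2m-1$, and onto if $n\ge2m$.
2. $(\mathcal F,\Theta):\mathbb S^n\to\mathbb R^{m\times n}\times\mathbb S^m$ is onto if $2n\ge5m-1$.

**Proof.** Replace $C$ by $\operatorname{diag}(C,0)$ and append zero rows to $B$ and $D$. This adds the output $B^\top p$, where $p$ is the new off-diagonal column of $P$. Surjectivity therefore passes generically from $n$ to $n+1$.

(1) For $n=2m$, take $B^\top=[I\ \ I]$, $(B+D)^\top=[W\ \ I]$ and $C=\operatorname{diag}(0,I)$. Then

$$\mathcal F(P)=[P_{11}+P_{21},\ WP_{12}+P_{22}].$$

On the kernel, $P_{12}=-P_{11}$ and $P_{22}=WP_{11}$, so $P_{11}$ is diagonal. The kernel has dimension $m=m(2m+1)-2m^2$, and $\mathcal F$ is onto.

For $m\le n<2m$, take the quotient by a subspace of $\{0\}\times\mathbb R^m$ of dimension $2m-n$ containing $(0,\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. No nonzero kernel element annihilates $(0,\mathbf 1)$. Hence $\mathcal F$ is injective on the quotient.

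(2) It suffices to treat $(m,n)=(2j,5j)$ and $(2j-1,5j-3)$, for $j\ge1$. Put $r=4m-n$, which equals $3j$ and $3j-1$, respectively. We first find $\alpha,\beta,\delta\in\mathbb R^{m\times r}$ for which

$$\Psi(U,X)=U\alpha+X\beta+X^\top\delta,\qquad U\in\mathbb S^m,\ X\in\mathbb R^{m\times m},$$

is onto $\mathbb R^{m\times r}$.

*Even case.* Let $\alpha,\beta,\delta$ be block diagonal, with $j$ blocks of size $2\times3$. Let $e_1,e_2$ now denote the standard basis of $\mathbb R^2$. We describe block $p$ by the three triples formed from corresponding columns of $(\alpha_p,\beta_p,\delta_p)$. In every block, fix the first triple to be $(0,e_1,0)$.

For $p\ne q$, put $E=U_{pq}$, $F=X_{pq}$ and $G=X_{qp}^\top$. On the kernel of $\Psi$,

$$E\alpha_q+F\beta_q+G\delta_q=0,\qquad \alpha_p^\top E+\beta_p^\top G+\delta_p^\top F=0.$$

Choose the remaining triples to be $(0,e_2,0),(e_1,0,e_2)$ in block $q$, and $(e_2,0,0),(e_1,e_2,0)$ in block $p$. The equations become

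$$F=0,\quad Ee_1+Ge_2=0,\quad e_1^\top G=0,\quad e_2^\top E=0,\quad e_1^\top E+e_2^\top G=0.$$

They imply $E=F=G=0$.

For a diagonal block, choose instead the remaining triples $(0,e_2,0),(e_2,0,0)$. The kernel is then spanned by $(U_{pp},X_{pp})=(e_1e_1^\top,0)$.

By the rank principle, generic blocks with the fixed first triple have three properties. The kernel of $\Psi$ is block diagonal. Its dimension is at most $j$. It contains no nonzero element with $Uf=0$, where $f=(e_1^\top,\dots,e_1^\top)^\top$. The domain has dimension $6j^2+j$ and the target has dimension $6j^2$, so $\Psi$ is onto.

*Odd case.* Let $h\in\mathbb R^{3j}$ have a one in the first position of each block and zeros elsewhere. Then $\alpha h=\delta h=0$ and $\beta h=f$. Take surjections $\pi:\mathbb R^{2j}\to\mathbb R^{2j-1}$ and $\rho:\mathbb R^{3j}\to\mathbb R^{3j-1}$ whose kernels are spanned by $f$ and $h$. There are unique matrices with $\pi\alpha=\alpha'\rho$, $\pi\beta=\beta'\rho$ and $\pi\delta=\delta'\rho$. They satisfy

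$$\Psi(\pi^\top U'\pi,\pi^\top X'\pi)=\pi^\top\Psi'(U',X')\rho.$$

The third property above shows that $\Psi'$ is injective. Its domain and target both have dimension $(2j-1)(3j-1)$, so it is onto.

*Construction of the system.* Put $k=n-2m$, so that $n=2m+k=r+2k$. Use row blocks of sizes $m,m,k$, and set

$$B=\begin{bmatrix}I\\0\\0\end{bmatrix},\quad D=\begin{bmatrix}0\\I\\0\end{bmatrix},\quad G_1=\begin{bmatrix}\alpha&0&0\\\beta&0&0\\0&I_k&0\end{bmatrix},\quad G_2=\begin{bmatrix}\delta&0&0\\0&0&0\\0&0&I_k\end{bmatrix}.$$

Then

$$B^\top PG_1+D^\top PG_2=[\Psi(P_{11},P_{12}),\,P_{13},\,P_{23}],\qquad\Theta(P)=P_{22}.$$

These two outputs are jointly onto. They remain so after a small perturbation that makes $G_1$ invertible. With $C=G_2G_1^{-1}$, the first output is $\mathcal F(P)G_1$. $\square$

**Theorem 5.** A stabilizable system with $\operatorname{rank}B=m$ is flexible if and only if

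$$\{D^\top PD:\ P\in\mathbb S^n,\ B^\top P+D^\top PC=0\}=\mathbb S^m.\tag{17}$$

If $2n\ge5m-1$, almost every stabilizable system is flexible. If $2n<5m-1$, almost none is.

**Proof.** Suppose that (17) holds. Choose $P_o$ with $\mathcal F(P_o)=0$ and $\Theta(P_o)=R_e-R$. Then $P=P_e+P_o$ and $Q=Q_e-\mathcal A(P_o)-C^\top P_oC$ satisfy (3) with $\Lambda=\Lambda_e$. Equation (4) holds with $S=S_e$ and $Q_\Gamma=Q_{\Gamma_e}$.

Suppose that (17) fails. Then there are $Z\in\mathbb S^m\setminus\{0\}$ and $Y$ such that $\langle Y,\mathcal F(P)\rangle+\langle Z,\Theta(P)\rangle=0$ for all $P$. Any weights generating $K$ must therefore satisfy

$$\langle Z,R\rangle=\langle\Lambda,\Omega\rangle,\qquad\Omega=Z+\tfrac12(YK^\top+KY^\top).\tag{18}$$

Take $Q_e=I$ and $R_e=I$, which determine $K=K_e$ and $\Lambda_e$. Every real symmetric matrix is orthogonally similar to one with constant diagonal. Apply this to $\Lambda_e^{1/2}\Omega\Lambda_e^{1/2}$. We obtain $V$, with rows $v_i^\top$, such that $V^\top V=\Lambda_e$ and all $v_i^\top\Omega v_i$ equal one number $\mu$.

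Choose $S_e=O(\varepsilon)$ with $B^\top S_eB=\varepsilon V^\top WV$, and define $\bar K_e$ and $Q_{\Gamma_e}$ by (4). For small $\varepsilon\ne0$, these come from an expert satisfying Assumption 1, with $\Gamma_e=I-(I-Q_{\Gamma_e})^{1/2}$. Also $\bar K_eB=\varepsilon V^{-1}WV$.

By (15) and (18), any weights reproducing this expert satisfy $\langle Z,R\rangle=\mu\sum_i\lambda_i$ with $\lambda_i>0$. This excludes an open half-space of control weights, so the system is not flexible.

It remains to decide when (17) holds generically. If $2n\ge5m-1$, it holds by Lemma 4(2). If $n\le2m-1$, it fails by Lemma 4(1). Finally, let $n\ge2m$ and $2n<5m-1$. The matrices with $P[B\ D]=0$ lie in the kernels of both $\mathcal F$ and $\Theta$. By Lemma 4(1), the left side of (17) has dimension at most

$$\frac{n(n+1)}2-mn-\frac{(n-2m)(n-2m+1)}2=m(n-2m+1)<\frac{m(m+1)}2.$$

This completes the proof. $\square$

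**Remark 3.** Independent weights $(Q,Q_\Gamma)$ need not come from any real $\Gamma$. In the column $R=1.5$ of Table 1 in Cao et al. (2026), the recovered $Q^*$ is positive definite, while $\det(Q^*-Q_\Gamma^*)\approx-2.37$. Hence $Q^*-Q_\Gamma^*$ is not of the form $(I-\Gamma)^\top Q^*(I-\Gamma)$. Theorems 2–4 concern costs that do have the form (2).

## 5 Example

The first dimensions covered by Theorem 2(2) are $m=1$ and $n=3$. Write an agent's state as $(\xi_1,\xi_2,\xi_3)$, and consider

$$d\xi_1=u\,dt,\qquad d\xi_2=\xi_1dt+\sigma\xi_1dw,\qquad d\xi_3=\xi_2dt+\sigma\xi_3dw.$$

The pair $(A,B)$ is controllable, so the system is stabilizable for small $\sigma$. Take $Q_e=I$, $R_e=1$ and $\gamma_e=\frac12$, so that $\kappa_e=\frac34$.

Let $P_o$ and $S_o$ be the matrices of the forms $\xi_2^2-\xi_2\xi_3+\xi_3^2$ and $\xi_2\xi_3$. Then $B^\top P_o=B^\top S_o=0$ and $C^\top P_oC+\sigma^2\mathcal A(S_o)=\sigma^2I$. For $1+s\sigma^2\ne0$, define

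$$Q_s=\begin{bmatrix}1+s\sigma^2&s&-\frac s2(1+\sigma^2)\\ s&1-s&s\\-\frac s2(1+\sigma^2)&s&1+s\sigma^2\end{bmatrix},\qquad\kappa_s=\frac{3}{4(1+s\sigma^2)}.$$

Direct calculation gives

$$Q_s=I+s\big(\mathcal A(P_o)+C^\top P_oC\big)=(1+s\sigma^2)I+s\mathcal A(P_o-\sigma^2S_o).$$

Hence $P=P_e-sP_o$ and $S=S_e+s\kappa_s(P_o-\sigma^2S_o)$ solve (3) and (4) for $(Q_s,1,\kappa_sQ_s)$, with exactly the expert's gains.

For $\sigma=0$, the coupling strength does not move, as Theorem 1 requires. For $\sigma\ne0$ it does, and $Q_s$ is positive definite for small $|s|$. The value $s=-1/(4\sigma^2)$ explains the same behavior by pure consensus, $\gamma=1$. The value $s=-5/(4\sigma^2)$ explains it by $\gamma=-1$, for which agents track the negative of the average. In this family, a fixed change of coupling requires weights of order $\sigma^{-2}$.

## 6 Conclusion

For scalar coupling and a known control weight, the optimal gains generically determine the social cost when $n\le4m-2$, and fail to determine its coupling strength when $n\ge4m-1$. For generic systems with $n\ge4m$, every nonzero coupling strength is consistent with every expert. The control weight alone can be prescribed for all experts, on generic systems, exactly when $2n\ge5m-1$.

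We have not settled identifiability with an unknown control weight in the range $3m\le n\le4m-2$. Counting parameters suggests a threshold near $(2+\sqrt3)m$, but the rank statement needed to prove this remains open.
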